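\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Per}{\operatorname{Per}}

\title{Regularity of bang-bang maximisers in parabolic bilinear optimal control problems on the torus \emph{via} exchanges of mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the maximisation of $\iint j_1(t,x,u_m)+\int j_2(x,u_m(T))$, where $u_m>0$ solves $\partial_tu_m-\Delta u_m=mu_m+f(t,x,u_m)$ in the torus $\T^d$. The payoffs are non-decreasing in $u$, one of them has a positive derivative, and the control satisfies $0\le m\le1$ and a mass constraint. The bang-bang property says that maximisers are characteristic functions of sets. We study the regularity of these sets. For time-independent controls and $f$ Lipschitz in time, an optimal set is a finite union of intervals if $d=1$ and the data are continuous, and is bounded by finitely many $C^{1,\alpha}$ curves if $d=2$. If $d\ge3$, its boundary has finite area and is $C^{1,\alpha}$ outside a set of dimension at most $d-2$. For time-dependent controls whose mass $V(t)$ is prescribed at every instant, the perimeter of an optimal set belongs to $L^\beta_{\rm loc}([0,T))$ for all $\beta<2$. This holds for every measurable $V$ if $d\ge3$, and for H\"older continuous $V$ with $0<V<|\T^2|$ if $d=2$. For $d=1$ we give an example, with $f$ discontinuous in $x$, in which the unique optimal set of both problems has infinitely many components.
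\end{abstract}

\section{Introduction}

\subsection{Scope and informal statement of the results}

This paper deals with the equation $\partial_tu_m-\Delta u_m=mu_m+f(t,x,u_m)$, in which the control $m$ obeys $L^\infty$ and $L^1$ constraints, and with functionals that increase with $u_m$. Mazari \cite{M} proved that, on the one-dimensional torus and for time-independent controls, every maximiser is \emph{bang-bang}: $m^*=\one_E$. The property was extended to time-dependent controls in any dimension in \cite{MF}. In both theorems $E$ is just a measurable set.

We show that optimality forces much more. In the setting of \cite{M}, with continuous data, $m^*$ switches finitely many times. In higher dimensions we prove that $E$ has finite perimeter and a partially regular boundary. We do so for time-independent controls and, away from the final time, for time-dependent controls with a mass constraint at each instant. In the latter problem dimension two is critical: finite perimeter holds for any prescribed mass above it, holds for H\"older continuous non-extremal masses in it, and can fail below it.

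\subsection{Model and main results}

\subsubsection{The equation and the two optimisation problems}

\paragraph{Admissible controls.} Let $\T^d=(\R/2\pi\mathbb Z)^d$ and $Q_T=(0,T)\times\T^d$. For $V_0\in(0,|\T^d|)$ and a measurable $V:[0,T]\to[0,|\T^d|]$, set
\begin{align*}
\mathcal M&=\Big\{m\in L^\infty(\T^d):\ 0\le m\le1,\ \int_{\T^d}m=V_0\Big\},\\
\mathcal M_V&=\Big\{m\in L^\infty(Q_T):\ 0\le m\le1,\ \int_{\T^d}m(t,\cdot)=V(t)\text{ for a.e. }t\Big\}.
\end{align*}

\paragraph{State equation and functional.} Fix $u^0\in C^2(\T^d)$ with $\min u^0>0$. The state $u_m$ solves
\begin{equation}\label{state}
\partial_tu_m-\Delta u_m=mu_m+f(t,x,u_m)\ \text{ in }Q_T,\qquad u_m(0,\cdot)=u^0,
\end{equation}
and
\[
\J(m)=\iint_{Q_T}j_1(t,x,u_m)+\int_{\T^d}j_2(x,u_m(T,\cdot)).
\]
The functions $f,j_1,j_2$ are measurable, and we always assume the following.
\begin{itemize}
\item[$(\mathbf H_f)$] $f$ is $C^2$ in $u\ge0$, and $f,\partial_uf,\partial^2_{uu}f$ are bounded on $Q_T\times[0,K]$ for every $K$. Moreover $f(\cdot,\cdot,0)\ge0$ and $f\le C(1+u)$.
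\item[$(\mathbf H_\J)$] $j_1,j_2$ are $C^2$ in $u>0$. They are bounded, together with their first two $u$-derivatives, when $u$ ranges over a compact subset of $(0,\infty)$. Both $\partial_uj_1$ and $\partial_uj_2$ are non-negative, and one of them is positive everywhere.
\end{itemize}
For time-independent controls we use two further assumptions.
\begin{itemize}
\item[$(\mathbf H_t)$] For every $K$, $f$ is Lipschitz in $t$, uniformly for $(x,u)\in\T^d\times[0,K]$.
\item[$(\mathbf H_c)$] For each $t$, the functions $f,\partial_uf,\partial_uj_1,\partial_uj_2$ are continuous in $(x,u)$.
\end{itemize}
The hypotheses of \cite[Theorem 1]{M} imply $(\mathbf H_f)$, $(\mathbf H_\J)$ and $(\mathbf H_t)$.

\paragraph{Optimisation problems.} We study
\begin{equation}\label{P}\tag{$\mathbf P$}
\boxed{\max_{m\in\mathcal M}\J(m)}
\end{equation}
and
\begin{equation}\label{PV}\tag{$\mathbf P_V$}
\boxed{\max_{m\in\mathcal M_V}\J(m)}
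\end{equation}
Both have solutions, by the direct method. Our results apply to every \emph{local maximiser}, that is, every $m^*$ that is optimal among the admissible controls of some $L^1$-neighbourhood of $m^*$.

\paragraph{Switching function.} Given $m^*$, put $u=u_{m^*}$ and $\eta=up$, where
\begin{equation}\label{adjoint}
-\partial_tp-\Delta p=\big(m^*+\partial_uf(t,x,u)\big)p+\partial_uj_1(t,x,u),\qquad p(T,\cdot)=\partial_uj_2(\cdot,u(T,\cdot)).
\end{equation}
For $g\in C(\T^d)$ and $v\in[0,|\T^d|]$, let $c[g,v]=\min\{s\ge\min g:|\{g>s\}|\le v\}$, so that
\begin{equation}\label{quantile}
|\{g>c[g,v]\}|\le v\le|\{g\ge c[g,v]\}|.
\end{equation}
The \emph{switching function} is
\begin{align*}
\phi&=\Phi-c,&&\text{with }\Phi=\int_0^T\eta\,dt,\quad c=c[\Phi,V_0],&&\text{for \eqref{P}},\\
\phi&=\eta-c(t),&&\text{with }c(t)=c[\eta(t,\cdot),V(t)],&&\text{for \eqref{PV}}.
\end{align*}

\subsubsection{Main results}

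Below, $C^{1,\alpha}$ means $C^{1,\alpha}$ for every $\alpha<1$, and dimension means upper Minkowski dimension. Optimal sets are modified on null sets when needed.

\begin{theorem}[Time-independent controls]\label{th1}
Assume $(\mathbf H_f)$, $(\mathbf H_\J)$ and $(\mathbf H_t)$, and let $m^*$ be a local maximiser for \eqref{P}. Then $m^*=\one_E$, and the following hold.
\begin{enumerate}
\item[(i)] If $d=1$, then $\partial E$ has finitely many accumulation points. If in addition $(\mathbf H_c)$ holds, $E$ is a finite union of intervals.
\item[(ii)] If $d\ge2$, there is $C>0$ such that
\begin{equation}\label{linear}
C^{-1}\e\le|\{|\phi|\le\e\}|\le C\e\qquad(0\le\e\le1).
\end{equation}
Moreover $E=\{\phi>0\}$ and $\mathcal H^{d-1}(\partial E)<\infty$. The closed set $\Sigma=\{\phi=|\nabla\phi|=0\}$ has dimension at most $d-2$, and $\partial E\setminus\Sigma$ is a $C^{1,\alpha}$ hypersurface.
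\item[(iii)] If $d=2$, then $\Sigma=\emptyset$, and $\partial E$ is a finite union of disjoint closed $C^{1,\alpha}$ curves.
\end{enumerate}
\end{theorem}

For $E\subset Q_T$ we write $E_t=\{x:(t,x)\in E\}$.

\begin{theorem}[Time-dependent controls]\label{th2}
Assume $(\mathbf H_f)$ and $(\mathbf H_\J)$. Assume either that $d\ge3$, or that $d=2$ and $V$ is H\"older continuous with $0<V<|\T^2|$. Let $m^*$ be a local maximiser for \eqref{PV} and let $T_0<T$. Then $m^*=\one_E$, and the following hold.
\begin{enumerate}
\item[(i)] For every $\beta\in[1,2)$,
\[
\int_0^{T_0}\Per(E_t)^\beta\,dt<\infty.
\]
For a.e.\ $t$, the set $\partial E_t$ is a $C^{1,\alpha}$ hypersurface near $\mathcal H^{d-1}$-almost every point of the reduced boundary of $E_t$.
\item[(ii)] If $d\ge3$ and $V$ is Lipschitz with $0<V<|\T^d|$, then for every $\delta\in(0,1)$ and all small $\e,\tau>0$,
\[
|\{t<T_0,\ |\phi|\le\e\}|\le C_\delta\e^{1-\delta},\qquad\int_0^{T_0-\tau}|E_{t+\tau}\triangle E_t|\,dt\le C_\delta\tau^{1-\delta}.
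\]
For a.e.\ $t$, the set $\partial E_t$ is then a $C^{1,\alpha}$ hypersurface outside a closed set of dimension at most $d-2$.
\end{enumerate}
\end{theorem}

Neither $(\mathbf H_c)$ in Theorem \ref{th1}(i) nor the condition $d\ge2$ in Theorem \ref{th2} can be dropped.

\begin{theorem}[Infinitely many switches in dimension one]\label{th3}
Let $d=1$. There are $T$, $u^0$, $V\equiv V_0$ and $f,j_1,j_2$ satisfying $(\mathbf H_f)$, $(\mathbf H_\J)$ and $(\mathbf H_t)$ for which \eqref{P} and \eqref{PV} have the same unique solution $\one_E(x)$, where $E$ is a union of infinitely many open intervals with disjoint closures.
\end{theorem}

\paragraph{An application in spatial ecology.} Maximising the total population in the logistic model corresponds to $f=-u^2$ and $j_1=j_2=u$, for which all four assumptions hold. A permanent optimal habitat therefore consists of finitely many patches when $d\le2$. If a fixed amount of resources may be moved in time and $d\ge2$, an optimal habitat has finite perimeter at almost every instant.

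\begin{remark}[Other constraints]
For $d\ge3$, Theorem \ref{th2}(i) requires nothing of $V$. It thus covers any constraint or penalisation that depends on $m$ only through the function $t\mapsto\int m(t,\cdot)$. Indeed, a maximiser $m^*$ of such a problem solves \eqref{PV} with $V(t)=\int m^*(t,\cdot)$.
\end{remark}

\subsection{Comments on the proofs}

We start from a principle due to Mazari, Nadin and Privat \cite{MNP}, which also underlies \cite{M,MF,FMP}: a monotone bilinear problem is convex at small scales. As in \cite{FMP}, we read this convexity on the equation for $\log u_m$.

Proofs of the bang-bang property use perturbations $h$ supported in $\{\phi=0\}$, which cost nothing at first order. We use finite perturbations supported where $|\phi|$ is small, and compare their cost $\int|\phi||h|$ with the gain due to convexity. Each perturbation moves mass between a small ball and the rest of the torus. For \eqref{P} and $d\ge2$, the gain beats the cost of restoring the constraint because points have zero capacity. For $d=1$ we have to compute the gain with its exact constant.

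For \eqref{PV}, the mass must be restored at the very instant at which it is removed. Emptying a ball of radius $R$ during a time $R^2$ gains about $R^2$ per unit mass, and restoring the constraint may cost $R^d$ per unit mass. This is why $d=2$ is critical; there we recover only a logarithm. To bound the perimeter, we also exchange mass between two parts of $\partial E_t$. This is possible whenever the perimeter is too large to be concentrated in one small ball, and it requires no regularity of $c(t)$.

\subsection{Link with shape optimisation}

The bang-bang property gives the existence of a set maximising $E\mapsto\J(\one_E)$ under a volume constraint. No perimeter term appears in this functional, so no bound on $\Per(E)$ is built into the problem. Theorem \ref{th3} shows that an optimal set can indeed have infinite perimeter.

\subsection{Bibliographical comments}

\paragraph{Elliptic bilinear problems.} The bang-bang property for the stationary logistic model was settled in \cite{MNP}. For a penalised version in one dimension, and a range of penalties, Nadin \cite{N} proved that maximisers have finitely many jumps. His proof uses a conserved Hamiltonian, which is not available here.

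The work closest to Theorem \ref{th1} is that of Ferreri, Mazari-Fouquer and Prunier \cite{FMP}, on elliptic equations. They prove that planar optimal sets are bounded by finitely many $C^{2,\gamma}$ curves. For $d\ge3$ they obtain this regularity outside a set of dimension $d-2$ for the penalised problem, but not under a volume constraint. Our argument uses no blow-up and handles the constraint in every dimension. The logarithmic divergence that excludes planar singular points in Section \ref{planar} is an idea from Monneau and Weiss \cite{MW} and Chanillo, Kenig and To \cite{CKT}, also used in \cite{FMP}.

\paragraph{Parabolic bilinear problems.} The bang-bang property is the subject of \cite{M,MF}. We recover it along the way and do not claim it as new. We know of no published bound on the perimeter, the singular set or the number of switches for \eqref{P} or \eqref{PV}. The upper bound in \eqref{linear} is a standard \emph{assumption} in the second-order and numerical analysis of bang-bang problems, see for instance \cite{CWW}. Here it follows from optimality.

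\section{Proof of Theorem \ref{th1}}

From now on $m=m^*$ is a local maximiser and $u=u_m$. A perturbation $h$ is \emph{admissible} if $m+h$ is an admissible control. It is \emph{small} if $m+h$ lies in the neighbourhood in which $m$ is optimal. Constants may depend on the data, on $m$ and on $T_0$. Balls appearing in the same formula are concentric. We set
\[
\ell(r)=\log(e+1/r),\qquad\kappa(\rho,R)=\min\Big\{\int|\nabla\chi|^2:\ \chi\in H^1_0(B_{2R}),\ \chi=1\text{ on }B_\rho\Big\}\quad(\rho\le R).
\]
Recall that $\kappa(\rho,R)\le CR^{d-2}$, that $\kappa(\rho,R)\to0$ as $\rho\to0$ if $d\ge2$, and that $\kappa(\rho,R)=2\pi/\log(2R/\rho)$ if $d=2$.

The next two lemmas are proved in Appendix \ref{app}. The first one, like Sections \ref{increment} and \ref{available}, applies to both problems.

\begin{lemma}\label{reg}
For every measurable $m':Q_T\to[0,1]$ we have $C^{-1}\le u_{m'}\le C$ and $|\nabla u_{m'}|\le C$, with $C$ independent of $m'$. The function $p$ is bounded. For each $T'<T$, on $[0,T']\times\T^d$ we have $\inf\eta>0$, $\nabla\eta$ is bounded, and
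\[
|\nabla\eta(t,x)-\nabla\eta(s,y)|\le C_{T'}r\ell(r),\qquad|\eta(t,x)-\eta(s,x)|\le C_{T'}r^2\ell(r)
\]
whenever $|x-y|\le r$ and $|t-s|\le r^2$.
\end{lemma}

\begin{lemma}\label{ode}
For \eqref{P}, under $(\mathbf H_t)$, we have $-\Delta\Phi=2m\Phi+G$ with $G\in L^\infty(\T^d)$. In particular $\nabla\Phi$ has modulus of continuity $Cr\ell(r)$. If $(\mathbf H_c)$ also holds, $G$ is continuous.
\end{lemma}

\subsection{Lower estimate on the increments of $\J$}\label{increment}

\begin{proposition}\label{expansion}
Let $h$ be admissible and $z=\log(u_{m+h}/u)$. With constants independent of $h$,
\begin{gather}
\J(m+h)-\J(m)\ge\iint_{Q_T}\eta\big(h+|\nabla z|^2\big)-C\iint_{Q_T}z^2-C\int_{\T^d}z(T)^2,\label{incr}\\
\partial_tz-\Delta z=h+b\cdot\nabla z+qz,\qquad z(0)=0,\qquad\text{with }|b|+|q|\le C,\label{zeq}\\
|z(t)|\le C\int_0^te^{(t-s)\Delta}|h(s)|\,ds,\label{zpoint}\\
\sup_t\|z(t)\|_{L^2}\le C\sup_t\int_0^t\big\|e^{(t-s)\Delta}(hu)(s)\big\|_{L^2}\,ds.\label{zL2}
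\end{gather}
\end{proposition}

\begin{proof}
We omit the variables $(t,x)$ and put $g(u)=f(u)/u$. Subtracting the equations for $\log u_{m+h}$ and $\log u$ gives
\[
\partial_tz-\Delta z-2\nabla\log u\cdot\nabla z=h+|\nabla z|^2+g(ue^z)-g(u).
\]
By Lemma \ref{reg}, this is \eqref{zeq} with $b=\nabla\log u+\nabla\log u_{m+h}$. Since $u\big(g(ue^z)-g(u)\big)=(u\partial_uf-f)z+O(z^2)$, the function $v=uz$ satisfies
\[
\partial_tv-\Delta v-(m+\partial_uf)v=u\big(h+|\nabla z|^2\big)+O(z^2),\qquad v(0)=0.
\]
We multiply by $p$ and use \eqref{adjoint}:
\[
\iint v\,\partial_uj_1+\int v(T)\,\partial_uj_2=\iint\eta\big(h+|\nabla z|^2\big)+O\Big(\iint z^2\Big).
\]
As $u_{m+h}-u=v+O(z^2)$, Taylor's formula for $j_1$ and $j_2$ gives \eqref{incr}.

Finally, $y=u_{m+h}-u$ satisfies $|z|\le C|y|$ and $\partial_ty-\Delta y=Wy+hu$, with $|W|\le C$ and $y(0)=0$. The comparison principle gives \eqref{zpoint}. Duhamel's formula and Gr\"onwall's lemma give \eqref{zL2}.
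\end{proof}

Apply \eqref{incr} and \eqref{zpoint} to $\lambda h$ and let $\lambda\to0^+$. We obtain $\iint\eta h\le0$ for every admissible $h$. By the mass constraint $\iint\eta h=\int\phi h$, where the last integral is over $\T^d$ for \eqref{P} and over $Q_T$ for \eqref{PV}. By \eqref{quantile}, the control $\tilde m=\one_{\{\phi>0\}}+\theta\one_{\{\phi=0\}}$ is admissible for a suitable $\theta\in[0,1]$, which depends on $t$ for \eqref{PV}. The function $\phi(\tilde m-m)$ is non-negative and has a non-positive integral. Hence
\begin{equation}\label{first}
m=1\text{ a.e. on }\{\phi>0\},\qquad m=0\text{ a.e. on }\{\phi<0\}.
\end{equation}
So $\phi h=-|\phi||h|$ for admissible $h$, and every small admissible $h$ satisfies
\begin{equation}\label{key}
\iint_{Q_T}\eta|\nabla z|^2\le\int|\phi||h|+C\iint_{Q_T}z^2+C\int_{\T^d}z(T)^2.
\end{equation}

\subsection{The mass available near the zero level}\label{available}

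\begin{lemma}\label{reservoir}
Consider \eqref{P}, or \eqref{PV} with $V$ continuous and $0<V<|\T^d|$. There are $r_1,a_0,\lambda>0$ such that, for every ball $B$ of radius $r_1$ and every $a\in(0,a_0]$,
\begin{equation}\label{res}
\int_{\{|\phi|\le\lambda a\}\setminus B}m\,dx\ge a,\qquad\int_{\{|\phi|\le\lambda a\}\setminus B}(1-m)\,dx\ge a.
\end{equation}
For \eqref{PV} this holds at a.e.\ time $t\le T_0$, and for all $s,t\le T_0$,
\begin{equation}\label{creg}
|c(s)-c(t)|\le\|\eta(s)-\eta(t)\|_{L^\infty}+C|V(s)-V(t)|.
\end{equation}
\end{lemma}

\begin{proof}
Let $v>0$ be a lower bound for the prescribed mass and for its complement to $|\T^d|$. Choose $r_1\le1$ with $|B|\le v/4$, and put $a_0=v/2$. Let $D$ be $\T^d$ or $\T^d\setminus B$. The function $\phi$ is Lipschitz in $x$, uniformly for $t\le T_0$. The $L^1$ Poincar\'e--Wirtinger inequality in $D$, applied to $\min(\phi_+,\e)$, therefore shows that
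\begin{equation}\label{poinc}
\min\big(|D\cap\{\phi\le0\}|,\,|D\cap\{\phi\ge\e\}|\big)\ge v/4\quad\Longrightarrow\quad|D\cap\{0<\phi<\e\}|\ge\e/\lambda,
\end{equation}
with $\lambda$ independent of $\e$, $B$ and $t$.

Suppose that the first inequality in \eqref{res} fails. By \eqref{first}, the hypothesis of \eqref{poinc} then holds with $D=\T^d\setminus B$ and $\e=\lambda a$. Since $m=1$ on $\{\phi>0\}$, its conclusion is a contradiction. The second inequality is symmetric.

For \eqref{creg}, suppose that $\e=c(s)-c(t)-\|\eta(s)-\eta(t)\|_{L^\infty}$ is positive. By \eqref{quantile}, $|\{\phi(t)\ge\e\}|\ge V(s)$ and $|\{\phi(t)>0\}|\le V(t)$. So \eqref{poinc} with $D=\T^d$ gives $\e\le\lambda(V(t)-V(s))$. We conclude by exchanging $s$ and $t$.
\end{proof}

\subsection{Dimensions $d\ge2$: proof of (ii)}

In the rest of this section we consider \eqref{P} and write $A_\e=\{|\phi|\le\e\}$.

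\begin{proposition}\label{Hminus}
Every small admissible $h$ satisfies
\[
\|h\|_{H^{-1}}^2\le C\int_{\T^d}|\phi||h|+C\|h\|_{L^1}^2.
\]
\end{proposition}

\begin{proof}
Let $S=\sup_t\|z(t)\|_{L^2}$. Fix $\theta\in C_c^\infty(0,T/2)$ with integral $1$, and test \eqref{zeq} against $\theta(t)\chi(x)$, where $\chi\in H^1(\T^d)$. Since $h$ does not depend on $t$, we get $\|h\|_{H^{-1}}\le C\|z\|_{L^2(0,T/2;H^1)}$. As $\eta$ is bounded below for $t\le T/2$, \eqref{key} yields
\[
\|h\|_{H^{-1}}^2\le C\int|\phi||h|+CS^2.
\]
The functions $u(s)$ are uniformly Lipschitz, so for $0<\tau\le T$,
\[
\|e^{\tau\Delta}(hu(s))\|_{L^2}\le C\min\big(\tau^{-1/2}\|h\|_{H^{-1}},\ \tau^{-d/4}\|h\|_{L^1}\big).
\]
By \eqref{zL2}, $S\le C\sigma^{1/2}\|h\|_{H^{-1}}+C_\sigma\|h\|_{L^1}$ for every $\sigma>0$. It remains to choose $\sigma$ small.
\end{proof}

Let $d\ge2$, let $\rho$ be small, and put $\kappa_\rho=\kappa(\rho,r_1/2)$ and $M=\int_{A_\e\cap B_\rho}m$. By Lemma \ref{reservoir}, there is $\theta\in[0,1]$ such that
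\[
h=-m\one_{A_\e\cap B_\rho}+\theta(1-m)\one_{A_{\lambda M}\setminus B_{r_1}}
\]
is admissible. We have $\|h\|_{L^1}=2M\le2|B_\rho|$ and $\int|\phi||h|\le\e M+\lambda M^2$. Testing $h$ against the function that realises $\kappa_\rho$ gives
\[
M^2\le C\kappa_\rho\|h\|_{H^{-1}}^2\le C\kappa_\rho(\e M+M^2).
\]
Since $\kappa_\rho\to0$, the last term can be absorbed for small $\rho$. The same argument applies to $1-m$. So there is $\rho_0>0$ such that
\begin{equation}\label{loc}
|A_\e\cap B_\rho|\le C\kappa_\rho\,\e\qquad(\rho\le\rho_0,\ \e\ge0).
\end{equation}
A finite covering gives the upper bound in \eqref{linear}, and \eqref{res} gives the lower bound. In particular $|A_0|=0$, so $m=\one_{\{\phi>0\}}$.

The $r$-neighbourhood of $\{\phi=0\}$ lies in $A_{Cr}$ and has measure at most $Cr$. Hence $\mathcal H^{d-1}(\partial E)<\infty$. By Lemma \ref{ode}, the $r$-neighbourhood of $\Sigma$ lies in $A_{Cr^2\ell(r)}$ and has measure at most $Cr^2\ell(r)$. Hence $\Sigma$ has dimension at most $d-2$. Outside $\Sigma$ the implicit function theorem applies. This proves (ii).

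\subsection{Dimension two: proof of (iii)}\label{planar}

Suppose that $0\in\Sigma$. We first show that $\phi$ vanishes somewhere on every small circle $\partial B_r(0)$. Otherwise $\phi$ has a sign on the circle, say $\phi>0$. Let $v>0$ be the harmonic function in $B_r$ with the same boundary values. Since $\Delta\phi$ is bounded, $|\phi-v|\le Cr^2$ in $B_r$. So $v(0)\le Cr^2$, and Harnack's inequality gives $|\phi|\le Cr^2$ in $B_{r/2}$. Then \eqref{loc} reads $r^2\le C\kappa_{r/2}r^2$, which is false for all $r$ below some $r_2>0$.

On $\partial B_r$ we have $|\nabla\phi|\le Cr\ell(r)$. For $\sqrt\e\le r<r_2$, the set $A_\e\cap\partial B_r$ therefore contains an arc of length $\e/(Cr\ell(r))$. Thus
\[
\frac{|A_\e|}{\e}\ge\frac1C\int_{\sqrt\e}^{r_2}\frac{dr}{r\ell(r)}\longrightarrow\infty\qquad\text{as }\e\to0,
\]
contrary to \eqref{linear}. So $\Sigma=\emptyset$, and $\partial E=\{\phi=0\}$ is a compact one-dimensional $C^{1,\alpha}$ manifold.

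\subsection{Dimension one: proof of (i)}

Let $d=1$. Note that $c\ge\min\Phi>0$.

\begin{lemma}\label{dipole}
Every zero $x_0$ of $\phi$ lies in an open interval $U$ with the following property. If $h$ is admissible and supported in $U$, and $H$ is its primitive vanishing outside $U$, then
\[
\int|\phi||h|\ge\frac{3c}4\int H^2.
\]
\end{lemma}

\begin{proof}
Since $\int_0^T\eta(t,x_0)\,dt=c$, there is a non-negative $\theta\in C_c^\infty(0,T)$ with $\int\theta>3c/4$ and $\theta<\eta(\cdot,x_0)$ on $(0,T)$. If $r=|U|$ is small enough, then $h$ is small and $\theta(t)\le\eta(t,x)$ for $x\in U$.

Write $\|\cdot\|$ for the norm of $L^2(\T)$, so that $\|H\|_{L^1}\le r^{1/2}\|H\|$. We have $hu=\partial_x(Hu)-H\partial_xu$, and both $\partial_xe^{\tau\Delta}$ and $e^{\tau\Delta}$ map $L^1$ to $L^2$ with norm at most $C\tau^{-3/4}$. So \eqref{zL2} and the energy estimate for \eqref{zeq} give
\[
\sup_t\|z(t)\|\le Cr^{1/2}\|H\|,\qquad\iint(\partial_xz)^2\le C\|H\|^2.
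\]
Let $\bar H$ be the mean of $H$, and let $\chi$ be the primitive of $H-\bar H$ on $\T$ vanishing at $x_0$. Then $|\chi|+|\bar H|\le Cr^{1/2}\|H\|$. Testing \eqref{zeq} against $\theta(t)\chi(x)$ gives
\[
\iint\theta\,(\partial_xz+H)H=\iint\big(\theta H\bar H+\theta'z\chi+\theta(b\,\partial_xz+qz)\chi\big)\le Cr^{1/2}\|H\|^2.
\]
Since $(\partial_xz)^2\ge H^2-2(\partial_xz+H)H$, we deduce that
\[
\iint\eta(\partial_xz)^2\ge\int_0^T\!\!\int_U\theta(\partial_xz)^2\ge\Big(\int_0^T\theta-Cr^{1/2}\Big)\|H\|^2.
\]
We insert this in \eqref{key} and take $r$ small.
\end{proof}

\paragraph{Donors and receivers.} Call a zero $x$ of $\phi$ a \emph{receiver} if, for all small $a>0$, there is a function $g_a$ such that
\[
0\le g_a\le1-m,\qquad\int g_a=a,\qquad\int|\phi|g_a\le\tfrac12|\phi'(x)|a^2+o(a^2),
\]
and the support of $g_a$ shrinks to $x$ as $a\to0$. Define \emph{donors} in the same way, with $m$ in place of $1-m$.

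An endpoint of a component of $\{\phi<0\}$ is a receiver: take the characteristic function of the adjacent subinterval of length $a$. A density point of $\{\phi=0,\ m<1\}$ is also a receiver: restrict $(1-m)\one_{\{\phi=0\}}$ to a suitable neighbourhood. At such a point $\phi'=0$. The symmetric statements hold for donors.

Let $x\ne y$ be a receiver and a donor in an interval $U$ given by Lemma \ref{dipole}. Let $h$ be the difference of the corresponding functions $g_a$. Then $\int H^2=a^2(|x-y|+o(1))$, so
\begin{equation}\label{D}
|\phi'(x)|+|\phi'(y)|\ge\frac{3c}2|x-y|.
\end{equation}

\paragraph{The accumulation points.} Let $Z$ be the closed set of points having no neighbourhood in which $m$ is a.e.\ the characteristic function of a finite union of intervals. We claim that every open interval $U$ meeting $Z$ contains a receiver $x$ and a donor $y$ such that
\begin{equation}\label{pair}
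x<y,\qquad\phi'(x)\ge0\ge\phi'(y).
\end{equation}
Let $N$ consist of $\{\phi<0\}$ and of the density points of $\{\phi=0,\ m<1\}$. Let $P$ consist of $\{\phi>0\}$ and of the density points of $\{\phi=0,\ m>0\}$. Up to null sets, $N\supset\{m<1\}$ and $P\supset\{m>0\}$. There are $x_1<x_2<x_3$ in $U$ with $x_1,x_3\in N$ and $x_2\in P$. Otherwise $m$ would be $0$ a.e.\ on the convex hull of $N\cap U$ and $1$ a.e.\ on the rest of $U$, and $U$ would not meet $Z$.

If $\phi(x_1)=0$, take $x=x_1$. If not, let $x$ be the right endpoint of the component of $\{\phi<0\}$ containing $x_1$. Define $y$ from $x_2$ and $\{\phi>0\}$ in the same way. Then $x$ is a receiver, $y$ is a donor, $\phi'(x)\ge0\ge\phi'(y)$, and $x_1\le x\le x_2\le y\le x_3$. If $x=y$, then $x_2$ is both a density point of $\{\phi=0\}$ and an endpoint of a component of $\{\phi<0\}$, which is impossible. This proves the claim. By shrinking $U$ we see that $\phi=\phi'=0$ on $Z$.

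Suppose that $Z$ is infinite. Let $x_0$ be an accumulation point of $Z$, let $U$ be given by Lemma \ref{dipole}, and let $x_0'\ne x_0$ be in $Z\cap U$. Apply \eqref{D} to receivers tending to $x_0$ and donors tending to $x_0'$. We obtain $0\ge|x_0-x_0'|$, a contradiction. So $Z$ is finite. This shows that $m$ is bang-bang and proves the first assertion of (i).

Now assume $(\mathbf H_c)$ and let $x_0\in Z$. If $G(x_0)\le-c$, Lemma \ref{ode} gives $-\phi''\le2\Phi+G\le5c/4$ near $x_0$. For a pair as in \eqref{pair} close to $x_0$,
\[
|\phi'(x)|+|\phi'(y)|=-\int_x^y\phi''\le\frac{5c}4(y-x),
\]
which contradicts \eqref{D}. If $G(x_0)>-c$, then $\phi''\le-G\le5c/4$ near $x_0$, and the same argument applies to $(-\phi,1-m)$. So $Z=\emptyset$ and, by compactness, $E$ is a finite union of intervals. Theorem \ref{th1} is proved.\qed

\section{Proof of Theorem \ref{th2}}

We now consider \eqref{PV} and write $A_\e=\{(t,x):t<T_0,\ |\phi(t,x)|\le\e\}$. The letter $I$ denotes a subinterval of $[0,T_0]$. Since $\nabla\phi=\nabla\eta$, Lemma \ref{reg} provides $\Lambda\ge1$ such that $\omega(r)=\Lambda r\ell(r)$ satisfies
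\begin{equation}\label{omega}
|\nabla\phi|\le\omega(1)\ \text{ for }t\le T_0,\qquad\operatorname*{osc}_{I\times B_r}\nabla\phi\le\tfrac12\omega(r)\ \text{ if }|I|\le r^2\le1.
\end{equation}
The function $\omega$ is increasing and $\omega(2r)\le2\omega(r)$. For each small $R$ we fix a partition of $(0,T_0)\times\T^d$ into congruent \emph{$R$-cells} $I\times K$, where $R^2/2\le|I|\le R^2$ and $K$ is a cube of diameter between $R/2$ and $R$.

\subsection{Exchange of mass at equal times}

\begin{proposition}\label{exchange}
There are $R_0,C>0$ with the following property. Let $\rho\le R\le R_0$ and $|I|\le R^2$. Let $h$ be admissible, of one sign on $I\times B_\rho$, of the opposite sign on $I\times(\T^d\setminus B_{3R})$, and zero elsewhere. If $|\phi|\le\sigma$ on $\{h\ne0\}$, then
\[
M:=\iint_{I\times B_\rho}|h|\le CR^2\kappa(\rho,R)\,\sigma.
\]
\end{proposition}

\begin{proof}
We have $\|h\|_{L^1(Q_T)}=2M\le CR^{d+2}$, so $h$ is small if $R_0$ is. Let $T_1=(T_0+T)/2$. By \eqref{zpoint}, $\|z(t)\|_{L^1}\le CM$ for all $t$, and $\|z(t)\|_{L^\infty}\le CM$ for $t\ge T_1$. For $t\le T_1$, we use the lower bound on $\eta$ and the inequality $\|z\|_{L^2}^2\le\gamma\|\nabla z\|_{L^2}^2+C_\gamma\|z\|_{L^1}^2$ with $\gamma$ small. Then \eqref{key} gives
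\begin{equation}\label{N}
\mathcal N^2:=\int_0^{T_1}\|z(t)\|_{H^1}^2\,dt\le C(\sigma M+M^2).
\end{equation}

Let $\chi_0$ realise $\kappa=\kappa(\rho,R)$. By Poincar\'e's inequality, $|\int\chi_0|\le CR^{1+d/2}\kappa^{1/2}$. Subtract from $\chi_0$ a multiple of a fixed bump function, rescaled so as to be supported in $B_{3R}\setminus B_{2R}$. We obtain $\chi\in H^1_0(B_{3R})$ with
\[
\chi=1\text{ on }B_\rho,\qquad\int\chi=0,\qquad R^{-1}\|\chi\|_{L^2}+\|\nabla\chi\|_{L^2}\le C\kappa^{1/2}.
\]
Since $\chi$ has zero mean, the Poincar\'e--Wirtinger inequality in $B_{3R}$ gives
\[
\Big|\int z(t)\chi\Big|\le CR^2\kappa^{1/2}\|\nabla z(t)\|_{L^2}.
\]
Let $\theta(t)=(1-R^{-2}\operatorname{dist}(t,I))_+$. It vanishes for $t\ge T_1$ if $R_0$ is small, and $\|\theta\|_{L^2}+R^2\|\theta'\|_{L^2}\le CR$. We test \eqref{zeq} against $\theta\chi$, recalling that $z(0)=0$:
\[
M=\Big|\iint\big(-\theta'z\chi+\theta\nabla z\cdot\nabla\chi-\theta(b\cdot\nabla z+qz)\chi\big)\Big|\le CR\kappa^{1/2}\mathcal N.
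\]
With \eqref{N}, this gives $M^2\le CR^2\kappa(\sigma M+M^2)$. Since $R^2\kappa\le CR^d$, the last term can be absorbed when $R_0$ is small.
\end{proof}

The bang-bang property follows. Let $g=\min(m,1-m)$, which vanishes outside $\{\phi=0\}$ by \eqref{first}. Suppose that $\int g(t,\cdot)\ge\delta>0$ on a set of times $t<T_0$ of positive measure. Take $R\le R_0$ with $|B_{3R}|<\delta$. For some cylinder $I\times B_R$ with $|I|\le R^2$, and for a set of times $t\in I$ of positive measure, $g(t,\cdot)$ has positive mass both in $B_R$ and outside $B_{3R}$. We multiply these two parts of $g$ by factors $-\theta_1(t)$ and $\theta_2(t)$, with $0\le\theta_i\le1$, to obtain an admissible $h\ne0$. This contradicts Proposition \ref{exchange} with $\sigma=0$. As $T_0$ is arbitrary, $m=\one_E$, and we may take $E$ Borel with
\begin{equation}\label{sandwich}
\{\phi>0\}\subset E\subset\{\phi\ge0\}.
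\end{equation}

\subsection{The measure of $A_\e$ and the proof of (ii)}

In this subsection $V$ is continuous and $0<V<|\T^d|$. We decrease $R_0$ so that $3R_0\le r_1$ and $|B_{R_0}|\le a_0$. For $\rho\le R\le R_0$ and $|I|\le R^2$, Lemma \ref{reservoir} provides a measurable $\theta(t)\in[0,1]$ such that
\[
h=\one_I(t)\Big(-m\one_{\{|\phi|\le\e\}}\one_{B_\rho}(x)+\theta(t)(1-m)\one_{\{|\phi|\le\lambda|B_\rho|\}}\one_{\T^d\setminus B_{r_1}}(x)\Big)
\]
is admissible. We apply Proposition \ref{exchange}, and then exchange the roles of $m$ and $1-m$. This gives
\begin{equation}\label{onesided}
|A_\e\cap(I\times B_\rho)|\le CR^2\kappa(\rho,R)(\e+\rho^d).
\end{equation}

\begin{lemma}\label{logdecay}
Let $d=2$ and let $V$ be H\"older continuous. Then for small $R$, the $R$-cells that meet $A_{\omega(1)R}$ have total measure at most $C\ell(R)^{-6}$.
\end{lemma}

\begin{proof}
By \eqref{creg}, $\phi$ is H\"older continuous on $[0,T_0]\times\T^2$. So there is $\gamma\in(0,1)$ such that, for small $R$, the cells in question lie in $A_{R^\gamma}$. It suffices to prove that $|A_\e|\le C\ell(\e)^{-6}$ for small $\e$.

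Cover an $R$-cell $Q=I\times K$ by $CR^{-2}$ sets $I\times B_\rho$ with $\rho=R^2$, and apply \eqref{onesided} with $\e=R^4$:
\[
|A_{R^4}\cap Q|\le CR^{-2}\cdot\frac{R^2}{\ell(R)}\cdot R^4\le\frac{C|Q|}{\ell(R)}.
\]
Summing over the cells that meet $A_{R^4}$ gives $|A_{R^4}|\le C\ell(R)^{-1}|A_{R^\gamma}|$. We apply this inequality six times.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}(ii)]
By \eqref{creg} and Lemma \ref{reg},
\begin{equation}\label{timereg}
|\phi(t,x)-\phi(s,x)|\le Cr^2\ell(r)\qquad(s,t\le T_0,\ |t-s|\le r^2).
\end{equation}
Let $\e$ be small, $R=\e^{1/d}$ and $\e'=C_0R\,\omega(R)$, where $C_0\ge2$ is a large constant. Note that $\e\le R\,\omega(R)$. Let $Q=I\times K$ be an $R$-cell meeting $A_\e$, and let $Q'=I\times B_R$, the ball having the same centre as $K$. We claim that
\begin{equation}\label{cell}
|A_\e\cap Q|\le C\e R^{-2}|A_{\e'}\cap Q'|.
\end{equation}

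If $|\nabla\phi|\le\omega(R)$ throughout $Q$, then $Q\subset A_{\e'}$ by \eqref{timereg}. Moreover \eqref{onesided} with $\rho=R$ gives $|A_\e\cap Q|\le C\e R^d\le C\e R^{-2}|Q|$, and \eqref{cell} follows.

Otherwise $\nabla\phi=g_0\nu$ at some point of $Q$, with $|\nu|=1$ and $g_0>\omega(R)$. By \eqref{omega}, $g_0/2\le\partial_\nu\phi\le2g_0$ in $Q'$. At a fixed time, consider a chord of $B_R$ parallel to $\nu$ that meets $A_\e\cap Q$. Its intersection with $A_\e$ has length at most $4\e/g_0$. Its intersection with $A_{\e'}$ contains a segment of length $R\,\omega(R)/(2g_0)\le R/2$ starting from a point of $A_\e\cap Q$. Integrating over chords and times gives \eqref{cell}.

The sets $Q'$ have bounded overlap. So $F(\e)=|A_\e|/\e$ satisfies $F(\e)\le C\ell(\e)F(\e')$. Since $d\ge3$, we have $\e'\ge\e^{2/3}$. Given $\delta\in(0,1)$, there is thus $\e_\delta\in(0,1)$ such that
\[
\e^\delta F(\e)\le C\ell(\e)\e^{\delta/3}(\e')^\delta F(\e')\le(\e')^\delta F(\e')\qquad(\e\le\e_\delta).
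\]
After finitely many iterations of $\e\mapsto\e'$ we reach $(\e_\delta,\infty)$, where $\e^\delta F(\e)\le\e_\delta^{\delta-1}|Q_T|$. Hence $|A_\e|\le C_\delta\e^{1-\delta}$.

If $x\in E_{t+\tau}\triangle E_t$, then $|\phi(t,x)|\le C\tau\ell(\tau)$ by \eqref{sandwich} and \eqref{timereg}. This gives the second estimate of (ii).

Finally, let $\Sigma_t=\{x:\phi(t,x)=|\nabla\phi(t,x)|=0\}$. On $\Sigma_t+B_r$ we have $|\phi(t,\cdot)|\le r\omega(r)$. Therefore
\[
\int_0^{T_0}\sum_{k\ge1}2^{k(2-\delta)}|\Sigma_t+B_{2^{-k}}|\,dt<\infty\qquad\text{for every }\delta>0,
\]
and $\Sigma_t$ has dimension at most $d-2$ for a.e.\ $t$. Outside $\Sigma_t$ the implicit function theorem applies.
\end{proof}

\subsection{The perimeter: proof of (i)}

We return to the general hypotheses of Theorem \ref{th2}. It is enough to treat $\beta\in[5/3,2)$. Let $k(R)$ be the total measure of the $R$-cells that meet $A_{\omega(1)R}$. Then $k(R)\le|Q_T|$ in all cases, and $k(R)\le C\ell(R)^{-6}$ if $d=2$, by Lemma \ref{logdecay}.

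\paragraph{Decomposition according to the slope.} Fix a coordinate vector $e_i$ and a dyadic number $s=2^{-j}\le1/2$. For $t<T_0$ let
\[
D_s(t)=\{x:\one_E(t,x+se_i)\ne\one_E(t,x)\}.
\]
We partition this set into pieces $D_{s,\rho}(t)$, with $\rho\in\{s,2s,\dots,1/2\}$. The piece $D_{s,s}(t)$ is defined by $|\nabla\phi|\le\omega(2s)$. For $\rho>s$, the piece $D_{s,\rho}(t)$ is defined by $\omega(\rho)<|\nabla\phi|\le\omega(2\rho)$. We shall prove that $n_{s,\rho}(t)=|D_{s,\rho}(t)|/s$ satisfies
\begin{equation}\label{goal}
\|n_{s,\rho}\|_{L^\beta(0,T_0)}\le C\ell(\rho)^{-2},
\end{equation}
with $C$ independent of $s$ and $\rho$. Write $D(t)=D_{s,\rho}(t)$ and $n=n_{s,\rho}$.

If $x\in D(t)$, then by \eqref{sandwich} $\phi(t,\cdot)$ vanishes somewhere on the segment $[x,x+se_i]$. So \eqref{omega} gives
\begin{equation}\label{smallphi}
|\phi(t,\cdot)|\le s\min\big(3\omega(\rho),\omega(1)\big)\quad\text{on }D(t)\cup(D(t)+se_i).
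\end{equation}
Every ball of radius $\rho$ satisfies $|D(t)\cap B_\rho|\le Cs\rho^{d-1}$. This is obvious if $\rho=s$. If $\rho>s$ and the ball meets $D(t)$, then by \eqref{omega} some directional derivative of $\phi$ is at least $\omega(\rho)/2$ throughout the ball, and we use \eqref{smallphi}. By covering,
\begin{equation}\label{density}
|D(t)\cap B_R|\le CsR^d/\rho\quad(R\ge\rho),\qquad n(t)\le C/\rho.
\end{equation}

\paragraph{Exchange between two parts of the boundary.} Fix a small dyadic $R_1\le\min(R_0/2,1/7)$. For $\rho>R_1$, \eqref{goal} follows from \eqref{density}. Let then $\rho\le R\le R_1$, and set
\[
\mathcal T_R=\{t<T_0:n(t)\ge C_1R^d/\rho\}.
\]
By \eqref{density}, we can fix $C_1$ so that, for $t\in\mathcal T_R$, no ball of radius $7R$ contains more than half of the measure of $D(t)$. We claim that
\begin{equation}\label{cluster}
\int_{\mathcal T_R}n\,dt\le C\rho\,\ell(\rho)R^{-2}k(R).
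\end{equation}

Take an $R$-cell $I\times K$, and let balls have the same centre as $K$. For $t\in I\cap\mathcal T_R$, put $X=D(t)\cap K$ and $Y=D(t)\setminus B_{7R}$, so that $|Y|\ge|X|$. Define
\[
X^+=\big(X\cup(X+se_i)\big)\cap E_t\subset B_{2R},\qquad Y^-=\big(Y\cup(Y+se_i)\big)\setminus E_t\subset\T^d\setminus B_{6R}.
\]
For $x\in D(t)$, exactly one of $x$ and $x+se_i$ lies in $E_t$. Hence $|X^+|\ge|X|/2$ and $|Y^-|\ge|Y|/2\ge|X|/2$. Set
\[
h(t,\cdot)=\frac{|X|}2\Big(\frac{\one_{Y^-}}{|Y^-|}-\frac{\one_{X^+}}{|X^+|}\Big)
\]
when $t\in I\cap\mathcal T_R$ and $|X|>0$, and $h(t,\cdot)=0$ otherwise. This perturbation is admissible. We apply Proposition \ref{exchange} with both radii equal to $2R$ and, by \eqref{smallphi}, with $\sigma=3s\,\omega(\rho)$:
\[
\int_{I\cap\mathcal T_R}|D(t)\cap K|\,dt\le CR^ds\,\omega(\rho).
\]
Again by \eqref{smallphi}, only the cells meeting $A_{\omega(1)R}$ contribute, and there are at most $Ck(R)R^{-d-2}$ of them. Summing gives \eqref{cluster}.

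\paragraph{Summation over the scales.} Outside $\mathcal T_\rho$ we have $n\le C\rho^{d-1}\le C\rho$. We split $\mathcal T_\rho$ into the sets $\mathcal S_R=\mathcal T_R\setminus\mathcal T_{2R}$, for dyadic $R\in[\rho,R_1)$, and $\mathcal S_{R_1}=\mathcal T_{R_1}$. There are at most $C\ell(\rho)$ such sets, and $n\le CR^d/\rho$ on $\mathcal S_R$. So \eqref{cluster} gives
\begin{equation}\label{moment}
\int_{\mathcal S_R}n^a\,dt\le C\rho^{2-a}\ell(\rho)R^{d(a-1)-2}k(R)\qquad(1\le a\le2).
\end{equation}

If $d\ge3$, take $a=\beta$. The exponent of $R$ is non-negative, so $\int_{\mathcal T_\rho}n^\beta\le C\rho^{2-\beta}\ell(\rho)^2$. This implies \eqref{goal}.

If $d=2$, we distinguish two ranges of $R$. For $R\ge\rho^{1/4}$, take $a=\beta$ in \eqref{moment}. These sets contribute at most $C\rho^{(2-\beta)/2}\ell(\rho)^2$ to $\int n^\beta$. For $R<\rho^{1/4}$, take $a=2$ and use $k(R)\le C\ell(\rho)^{-6}$. These sets contribute at most $C\ell(\rho)^{-4}$ to $\int n^2$. So \eqref{goal} holds in this case too.

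\paragraph{End of the proof.} For every open $U\subset\T^d$, the total variation of $\partial_i\one_{E_t}$ in $U$ is at most $\liminf_{s\to0}|D_s(t)\cap U|/s$. The series $\sum_\rho\ell(\rho)^{-2}$ over dyadic $\rho\le1/2$ converges. Hence \eqref{goal}, Minkowski's inequality and Fatou's lemma give $\Per(E_t)\in L^\beta(0,T_0)$.

Now take $U=U_t=\{|\nabla\phi(t,\cdot)|<\omega(\rho_1)\}$. For $s\le\rho_1$, this set meets only the pieces with $\rho\le\rho_1$. So
\[
\int_0^{T_0}\Per(E_t;U_t)\,dt\le C\sum_{\rho\le\rho_1}\ell(\rho)^{-2}\longrightarrow0\qquad\text{as }\rho_1\to0.
\]
Thus, for a.e.\ $t$, we have $\nabla\phi(t,\cdot)\ne0$ at $\mathcal H^{d-1}$-almost every point of the reduced boundary of $E_t$. Near such a point, \eqref{sandwich} and the implicit function theorem show that $\partial E_t$ is a $C^{1,\alpha}$ hypersurface. Theorem \ref{th2} is proved.\qed

\section{Proof of Theorem \ref{th3}}

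We first choose the switching function, and then the data that produce it.

\subsection{A switching function with a Hardy-type inequality}

Let $\varphi\in W^{2,\infty}(\R)$ be even, with $\varphi(x)=-x^2\sin(\log|x|)$ for $0<|x|\le1$, with $-1\le\varphi<0$ for $|x|>1$, and with $\varphi=-1$ for $|x|\ge2$. For $\delta\in(0,1)$ define, on $\T=(-\pi,\pi]$,
\[
\phi(x)=\varphi(x/\delta),\qquad E=\{\phi>0\}=\bigcup_{k\ge0}\big\{\delta e^{-(2k+1)\pi}<|x|<\delta e^{-2k\pi}\big\},\qquad V_0=|E|.
\]

\begin{lemma}\label{hardy}
Let $m\in\mathcal M$, $h=m-\one_E$ and $H(x)=\int_{-\pi}^xh$. Then $\int H^2\le C_*\delta\int|\phi||h|$, with $C_*$ independent of $\delta$ and $m$.
\end{lemma}

\begin{proof}
Let $r_k=2e^{-k\pi}$ and $J_k=\{\delta r_{k+1}<|x|\le\delta r_k\}$ for $k\ge0$. Put $a_k=\int_{J_k}|h|$ and $a=\int_{|x|>2\delta}|h|$. Since $a\le2V_0\le4\delta$ and $|\phi|=1$ for $|x|>2\delta$, we have $a^2\le4\delta\int|\phi||h|$.

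The zeros of $\phi$ in $\overline{J_k}$ are $\pm\delta e^{-k\pi}$, and they are simple. By the self-similarity of $\varphi$ near $0$,
\[
|\phi(x)|\ge\frac{r_k}{C\delta}\,\big||x|-\delta e^{-k\pi}\big|\qquad\text{on }J_k.
\]
As $|h|\le1$, it follows that $r_ka_k^2\le C\delta\int_{J_k}|\phi||h|$.

Because $h$ has zero mean, $|H(x)|\le\int_{|y|\ge|x|}|h|$. The Cauchy--Schwarz inequality gives $(\sum_{j\le k}a_j)^2\le Cr_k^{-1/2}\sum_{j\le k}r_j^{1/2}a_j^2$. Therefore
\[
\int H^2\le Ca^2+C\delta\sum_kr_k\Big(\sum_{j\le k}a_j\Big)^2\le Ca^2+C\delta\sum_jr_ja_j^2\le C_*\delta\int|\phi||h|.\qedhere
\]
\end{proof}

\subsection{Construction of the data}

Fix $\delta$ with $6eC_*\delta<1$. Put $\eta=2+\phi\in[1,3]$ and $q=-\eta''/\eta\in L^\infty(\T)$. Let $\zeta\in C_c^\infty((0,\infty))$ satisfy $\zeta(u)=u$ on $[1/2,2]$. We take
\[
f(x,u)=\zeta(u)\big(q(x)\log u-\one_E(x)\big),\qquad u^0=1,\qquad j_1=0,\qquad j_2(x,u)=\eta(x)\log u,
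\]
and $T\le1/8$ such that $2T\|q\|_{L^\infty}\le1$. Assumptions $(\mathbf H_f)$, $(\mathbf H_\J)$ and $(\mathbf H_t)$ hold.

Let $m\in\mathcal M_V$ with $V\equiv V_0$. Put $h=m-\one_E$, and define $H(t,\cdot)$ as in Lemma \ref{hardy}. The functions $e^{2t}$ and $e^{-2t}$ are a supersolution and a subsolution of \eqref{state}. So $w=\log u_m$ satisfies $|w|\le1/4$ and
\[
\partial_tw-\partial^2_{xx}w-(\partial_xw)^2=h+qw,\qquad w(0)=0.
\]
We multiply by $\eta$, and use $\eta''+q\eta=0$ and $\int h(t,\cdot)=0$:
\[
\J(m)=\iint\eta(\partial_xw)^2-\iint|\phi||h|.
\]
Multiplying instead by $w$, and using $|w|\le1/4$, we get
\[
\frac d{dt}\int w^2+\int(\partial_xw)^2\le2\int H^2+2\|q\|_{L^\infty}\int w^2.
\]
Gr\"onwall's lemma gives $\iint(\partial_xw)^2\le2e\iint H^2$. By Lemma \ref{hardy}, applied at each time,
\[
\J(m)\le(6eC_*\delta-1)\iint|\phi||h|.
\]
The right-hand side is negative unless $h=0$, whereas $\J(\one_E)=0$. So $\one_E$ is the unique maximiser in $\mathcal M_V$, and hence also in $\mathcal M\subset\mathcal M_V$.\qed

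\section{Conclusion}

\subsection{Obstructions}

Theorem \ref{th2} stops before the final time. The gain in \eqref{key} carries the weight $\eta$, which vanishes at $t=T$ when $j_2=0$, and our constants depend on $T-T_0$. We have also worked only on the torus, and we prove nothing about the contact of an optimal set with the boundary of a domain.

\subsection{Open questions}

Three questions about \eqref{PV} remain open. The first is whether the perimeter is finite when $d=1$, $V$ is constant and the data are smooth. The example of Theorem \ref{th3} has a discontinuous $f$, and the equation of Lemma \ref{ode} has no direct analogue at a fixed time. The second is whether the H\"older continuity of $V$ can be dropped when $d=2$. The third is whether one can take $\delta=0$ in the bound on $|A_\e|$ in Theorem \ref{th2}(ii). By Lemma \ref{reservoir}, no exponent larger than $1$ is possible.

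\appendix
\section{Estimates on the state and on the adjoint}\label{app}

\subsection{Proof of Lemma \ref{reg}}

By $(\mathbf H_f)$, the function $0$ is a subsolution of \eqref{state} and $(1+\max u^0)e^{(C+1)t}-1$ is a supersolution. So the solution exists, is unique and is bounded uniformly in $m'$. On its range $f\ge-Cu$, whence $u_{m'}\ge e^{-CT}\min u^0$. Moreover $\partial_tu_{m'}$ and $D^2u_{m'}$ belong to $L^2(Q_T)$.

The adjoint equation is linear with bounded data, so $p$ is bounded. By comparison,
\[
p(t)\ge e^{-CT}\Big(e^{(T-t)\Delta}p(T)+\int_t^Te^{(s-t)\Delta}\partial_uj_1(s,\cdot,u(s))\,ds\Big),
\]
which is positive for $t<T$ by $(\mathbf H_\J)$.

Let $|F|\le1$ and $v(t)=\int_0^te^{(t-s)\Delta}F(s)\,ds$. We use the bounds $\|D^ke^{\tau\Delta}\|_{L^\infty\to L^\infty}\le C\tau^{-k/2}$. They give $|\nabla v|\le C$ and, for $|x-y|\le r$ and $|t-s|\le r^2$,
\begin{align*}
|\nabla v(t,x)-\nabla v(t,y)|&\le C\int_0^T\min(\tau^{-1/2},r\tau^{-1})\,d\tau\le Cr\ell(r),\\
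|\nabla v(t,x)-\nabla v(s,x)|&\le Cr+C\int_0^T\min(\tau^{-1/2},r^2\tau^{-3/2})\,d\tau\le Cr,\\
|v(t,x)-v(s,x)|&\le Cr^2+C\int_0^T\min(1,r^2\tau^{-1})\,d\tau\le Cr^2\ell(r).
\end{align*}
Both $u_{m'}-u^0$ and $t\mapsto p(T-t)-e^{t\Delta}p(T)$ are of this form, with uniformly bounded $F$. The function $e^{(T-t)\Delta}p(T)$ is smooth for $t<T$. The estimates on $\eta=up$ follow, as does the bound $|\nabla p(t)|\le C(T-t)^{-1/2}$.\qed

\subsection{Proof of Lemma \ref{ode}}

Since $m$ does not depend on time, $(\mathbf H_t)$ shows that $y=u(\cdot+\tau,\cdot)-u$ satisfies $|\partial_ty-\Delta y|\le C(|y|+\tau)$. Moreover $|y(0)|\le C\tau$, because $(\partial_t-\Delta)(u-u^0)$ is bounded. Hence $|y|\le C\tau$, and $\partial_tu$ is bounded. Then $(\partial_t-\Delta)\partial_tu$ is bounded too, so $\partial_tu$ is continuous in $Q_T$.

From \eqref{state} and \eqref{adjoint},
\[
-\Delta\eta=2m\eta+\partial_t\eta-2p\,\partial_tu-2\nabla u\cdot\nabla p+pf+\eta\,\partial_uf+u\,\partial_uj_1.
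\]
We integrate over $(0,T')$ and let $T'\to T$, using that $p\in C([0,T];L^2(\T^d))$. This gives $-\Delta\Phi=2m\Phi+G$ in the sense of distributions, with
\[
G=u(T)\,\partial_uj_2(\cdot,u(T))-u^0p(0)+\int_0^T\big(pf+\eta\,\partial_uf+u\,\partial_uj_1-2p\,\partial_tu-2\nabla u\cdot\nabla p\big)\,dt.
\]
The integrand is bounded by $C(T-t)^{-1/2}$, so $G$ is bounded. Under $(\mathbf H_c)$, all terms are continuous in $x$ for each $t\in(0,T)$, and $G$ is continuous by dominated convergence. The modulus of continuity of $\nabla\Phi$ is the classical one for functions with bounded Laplacian.\qed

\end{document}
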